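# A Rank-Independent Bound for an Infeasible-Interior-Point Method over Symmetric Cones with Bounded Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider conic programs over a symmetric cone of rank $r$ that have a complementary primal-dual solution with a known bound on its spectral norm. We give an infeasible-interior-point method that brings the complementarity, the objective error and the trace norm of the residuals to relative size $\epsilon$ by solving $O(\epsilon^{-1/2}\ln(1/\epsilon))$ Newton systems. These systems have only $O(\ln(1/\epsilon))$ distinct coefficient matrices. Neither count depends on the rank or the dimension.

Rangarajan [14] proved the bound $O(r^2\ln(1/\epsilon))$ for a method that controls the residuals in every norm. For our weaker criterion, the best earlier bounds we know in terms of $r$ and $\epsilon$ are $O(\sqrt r\ln(1/\epsilon))$ and $O(1/\epsilon)$. The new bound improves on both when $1/r\ll\epsilon\ll1$.

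## 1 Introduction

An infeasible-interior-point method (infeasible-IPM) starts inside the cone at a point that may violate the linear equations. Its cost is usually measured by the number of Newton systems it solves. Rangarajan [14] analysed such a method over symmetric cones, building on Zhang [20] and on Schmieta and Alizadeh [15]. He starts from $\rho_0e$, where $\rho_0$ is at least a constant fraction of the spectral norm of an optimal primal-dual pair. His Theorem 3.11 states that the complementarity and the residuals fall by a factor $\epsilon$ in $O(\sqrt\kappa\,r^2\ln(1/\epsilon))$ iterations. Here $\kappa=1$ for the Nesterov-Todd (NT) direction, and $\kappa=O(r)$ for the $xs$ and $sx$ directions.

Other methods have a lower power of $r$. It is $5/4$ for the arc-search method of Yang, Liu and Zhang [18], $1$ for the full-step method of Gu, Zangiabadi and Roos [7], and $1/2$ for homogeneous methods [13, 17, 19]. For semidefinite programs with $m$ constraints, Song and Zhang [16] obtain $\tilde O(\sqrt m)$ iterations. For $\ell_\infty$ regression with $r$ rows, Carmon et al. [3] use $\tilde O(r^{1/3}\epsilon^{-2/3})$ linear systems. All these bounds grow with the size of the problem. Splitting methods avoid this growth but converge slowly. Halpern's iteration [9], applied to the splittings of Lions and Mercier [11], needs $O(1/\epsilon)$ projections.

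In this paper we show that $O(\epsilon^{-1/2}\ln(1/\epsilon))$ NT systems suffice when a bound on the spectral norm of a complementary solution is known and the residuals are measured in the trace norm (Theorem 3.7). At $\epsilon=r^{-1/2}$, for example, we need $O(r^{1/4}\ln r)$ systems, whereas homogeneous and splitting methods both have bounds of order at least $r^{1/2}$. To our knowledge the result is new even for linear programming. Using the known homogeneous method when $\epsilon<1/r$ gives the bound
$$O\big(\sqrt{\min\{r,1/\epsilon\}}\,\ln(1/\epsilon)\big)$$
for all small $\epsilon$.

The result has three limitations.

- The algorithm differs from that of [14], and it takes the bound on the solution as an input.
- The method of [14] keeps the residuals parallel to the initial ones. We control their average absolute eigenvalue, which is weaker. The guarantees on the complementarity and on the optimal value involve no choice of norm.
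- For $\epsilon<1/r$ we do not improve on the number of systems used by homogeneous methods.

Several ingredients come from earlier work. Primal-dual regularization of IPMs appears in Altman and Gondzio [1]. Lin, Ma, Ye and Zhang [10] solve barrier subproblems by splitting. Our inner loop is the Peaceman-Rachford iteration, whose contraction factor is known [6, 11], written with the smoothing function of Chen and Harker [4]. Bubeck, Cohen, Lee and Li [2] treat $\ell_p$ regression by a homotopy with one preconditioner per phase, which is the closest scheme we know. Testing an orthogonality relation against an optimal solution is standard [14, 20].

What is new is the choice of regularization. We regularize the primal problem with $Q_{s^{1/2}}$ and the dual problem with $Q_{x^{1/2}}$, where $(x,s)$ is the current iterate, suitably truncated. The resulting errors have trace norm $O(\mu r)$, where $\mu$ is the barrier parameter. Under the square root of the NT scaling, the regularized problem has condition number $O(1/\mu)$ whatever the rank.

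Section 2 collects the facts we need about Jordan algebras. Section 3 gives the algorithm and its analysis, and Section 4 concludes. The appendix treats the homogeneous method.

## 2 Euclidean Jordan Algebras

We use the notation of [14]; see Faraut and Korányi [5] for background. Let $(\mathcal J,\bullet)$ be a Euclidean Jordan algebra of rank $r$, with identity $e$, cone of squares $\mathcal K$ and inner product $\langle x,y\rangle=\operatorname{Trace}(x\bullet y)$. The cone is self-dual. We write $x\preceq y$ if $y-x\in\mathcal K$. With $L(x)y=x\bullet y$, the quadratic representation is $Q_x=2L(x)^2-L(x^2)$.

Each $x$ has a spectral decomposition $x=\sum_i\lambda_ic_i$ on a Jordan frame. Functions of $x$ are applied to its eigenvalues. We use the trace, Frobenius and spectral norms
$$\|x\|_1=\sum_i|\lambda_i|,\qquad \|x\|_F=\Big(\sum_i\lambda_i^2\Big)^{1/2},\qquad \|x\|_2=\max_i|\lambda_i|.$$
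The trace norm is dual to the spectral norm. For pairs we put $\|(x,s)\|_1=\|x\|_1+\|s\|_1$ and $\|(x,s)\|_F^2=\|x\|_F^2+\|s\|_F^2$. Thus
$$\|(x,s)\|_1\le\sqrt{2r}\,\|(x,s)\|_F. \tag{2.1}$$

**Lemma 2.1** ([5, Chapters II–IV]) *Let $p=\sum_i\lambda_ic_i\in\operatorname{int}\mathcal K$.*

1. *$Q_p$ is self-adjoint and maps $\mathcal K$ onto $\mathcal K$. Moreover $Q_pe=p^2$, and $(Q_px)^{-1}=Q_{p^{-1}}x^{-1}$ for invertible $x$.*
2. *The frame determines an orthogonal decomposition $\mathcal J=\bigoplus_{i\le j}\mathcal J_{ij}$ with $c_i\in\mathcal J_{ii}$, and $Q_p$ acts on $\mathcal J_{ij}$ as multiplication by $\lambda_i\lambda_j$.*
3. *The function $-\ln\operatorname{Det}x$ is convex on $\operatorname{int}\mathcal K$ and has gradient $-x^{-1}$.*

The next lemma is how the bound on the optimal solution will be used.

**Lemma 2.2** *Let $a\in\operatorname{int}\mathcal K$ and $x\in\mathcal K$. Then $\|Q_{a^{1/2}}x\|_1=\langle a,x\rangle$. If also $x\preceq e$, then $\langle x,Q_{a^{1/2}}x\rangle\le\langle a,x\rangle$.*

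**Proof:** Since $Q_{a^{1/2}}x\in\mathcal K$, its trace norm is $\langle e,Q_{a^{1/2}}x\rangle=\langle a,x\rangle$. The second claim follows from $\langle e-x,Q_{a^{1/2}}x\rangle\ge0$. □

For $t>0$ and $z\in\mathcal J$ define
$$M(z)=(z^2+4te)^{1/2},\qquad X(z)=\tfrac12(M(z)+z),\qquad S(z)=\tfrac12(M(z)-z). \tag{2.2}$$

**Lemma 2.3** *We have $X(z)\in\operatorname{int}\mathcal K$ and $S(z)=tX(z)^{-1}$. Both $z\mapsto M(z)$ and $z\mapsto(X(z),S(z))$ are nonexpansive in the Frobenius norm.*

**Proof:** The first statement is checked on each eigenvalue of $z$. Let $\delta M,\delta X,\delta S,\delta z$ denote differences at two arguments. By Lemma 2.1(3), $\langle\delta X,\delta S\rangle\le0$. Hence
$$\|\delta M\|_F^2-\|\delta z\|_F^2=4\langle\delta X,\delta S\rangle\le0 .$$
It follows that $\|(\delta X,\delta S)\|_F^2=\frac12(\|\delta M\|_F^2+\|\delta z\|_F^2)\le\|\delta z\|_F^2$. □

## 3 Algorithm and Analysis

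### 3.1 Problem background

Let $A$ be a surjective linear map from $\mathcal J$ to a Euclidean space $Y$, and consider
$$(P)\quad\min\{\langle c,x\rangle: Ax=b,\ x\in\mathcal K\},\qquad (D)\quad\max\{\langle b,y\rangle: A^*y+s=c,\ s\in\mathcal K\}.$$
We assume that a number $\rho>0$ is given for which some feasible $(x^*,s^*,y^*)$ satisfies
$$\langle x^*,s^*\rangle=0,\qquad \|x^*\|_2\le\rho,\qquad \|s^*\|_2\le\rho. \tag{3.1}$$
This is condition (3.22) of [14], with $\rho=\Psi\rho_0$. Strict feasibility is not needed. The common optimal value is denoted by $\mathrm{OPT}$.

For a scaling $p\in\operatorname{int}\mathcal K$, put $\tilde A=AQ_{p^{-1}}$. By a *Newton system* we mean
$$\tilde A\tilde u=f,\qquad \tilde A^*y+\tilde v=g,\qquad \tilde u+\tilde v=h, \tag{3.2}$$
in the unknowns $(\tilde u,\tilde v,y)$. Its left-hand side is that of the scaled Newton equations (3.4) of [14] for the NT direction at the pair $(p^{-2},p^2)$. It has a unique solution. Systems with the same $p$ share one factorization of $\tilde A\tilde A^*$. As in [14], arithmetic and spectral decompositions are exact.

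**Definition 3.1** *A residual pair for $(x,s,y)$ is a pair $(\xi,\eta)$ with $A\xi=Ax-b$ and $\eta=A^*y+s-c$. A point with $x,s\in\operatorname{int}\mathcal K$, together with a residual pair, is an $\epsilon$-solution if*
$$\begin{aligned}
\langle x,s\rangle&\le\epsilon\rho^2r,\\
\|(\xi,\eta)\|_1&\le\epsilon\rho r,\\
|\langle c,x-\xi\rangle-\mathrm{OPT}|+|\langle b,y\rangle-\mathrm{OPT}|&\le\epsilon\rho^2r .
\end{aligned}$$

These are relative errors, since the starting point $x_0=s_0=\rho e$ has $\langle x_0,s_0\rangle=\rho^2r$ and $\|x_0\|_1=\rho r$. Dividing $b$ and $c$ by $\rho$, we may assume $\rho=1$. We do so in the algorithm and in all proofs.

Define
$$G(x,s)=\langle x,s^*\rangle+\langle x^*,s\rangle ,$$
which is nonnegative on $\mathcal K\times\mathcal K$. The linear equations give $\langle c,x-\xi\rangle-\mathrm{OPT}=\langle s^*,x-\xi\rangle$ and $\mathrm{OPT}-\langle b,y\rangle=\langle x^*,s-\eta\rangle$. By (3.1), therefore,
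$$|\langle c,x-\xi\rangle-\mathrm{OPT}|+|\langle b,y\rangle-\mathrm{OPT}|\le G(x,s)+\|(\xi,\eta)\|_1. \tag{3.3}$$

### 3.2 Algorithm and Analysis of Convergence

**Algorithm RIIPM** (regularized infeasible-IPM):

1. Let $\epsilon\in(0,1]$ be given. Set $k=0$, $\mu_0=1$ and $x_0=s_0=e$. Find $u_0$ of least Frobenius norm with $Au_0=b$, and $(v_0,y_0)$ with $A^*y_0+v_0=c$ and $\|v_0\|_F$ least. Set $(\xi_0,\eta_0)=(e-u_0,e-v_0)$.

2. Form $\bar x$ from $x_k$ by replacing each eigenvalue $\lambda$ with $\min\{1,\max\{\mu_k,\lambda\}\}$. Set
$$p=(\bar x/\sqrt{\mu_k})^{-1/4},\qquad \theta=\sqrt{\mu_k}/4,\qquad \mu_{k+1}=\mu_k/2,\qquad J=\big\lceil2\mu_k^{-1/2}\ln(120/\mu_k)\big\rceil,$$
$$f=\tfrac14Ax_k+\tfrac34b,\qquad g=Q_{p^{-1}}\big(\tfrac14(A^*y_k+s_k)+\tfrac34c\big).$$
Let $M,X,S$ be given by (2.2) with $t=\mu_{k+1}$.

3. Set $z_0=0$. For $j=0,\dots,J$, solve (3.2) with $h=(1-\theta)M(z_j)$. Call the solution $(\tilde u_j,\tilde v_j,y^j)$, and set $z_{j+1}=(\tilde u_j-\tilde v_j)/(1+\theta)$.

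4. Put $u=Q_{p^{-1}}\tilde u_J$ and $v=Q_p\tilde v_J$. Set
$$x_{k+1}=Q_{p^{-1}}X(z_J),\qquad s_{k+1}=Q_pS(z_J),\qquad y_{k+1}=y^J,$$
$$(\xi_{k+1},\eta_{k+1})=\tfrac14(\xi_k,\eta_k)+(x_{k+1}-u,\ s_{k+1}-v).$$

5. Increase $k$ by one. Stop if $\mu_k\le\epsilon/40$, and otherwise go to Step 2.

Step 1 uses two Newton systems with $p=e$. Their right-hand sides are $(b,0,0)$ and $(0,c,0)$.

By Lemmas 2.1(1) and 2.3, every iterate is interior and satisfies $s_k=\mu_kx_k^{-1}$. In particular, it lies in all the neighborhoods $\mathcal N_{-\infty}(\gamma)$ of [14]. The vectors in Step 4 satisfy
$$Au=\tfrac14Ax_k+\tfrac34b,\qquad A^*y_{k+1}+v=\tfrac14(A^*y_k+s_k)+\tfrac34c. \tag{3.4}$$
By induction, $(\xi_k,\eta_k)$ is therefore a residual pair for $(x_k,s_k,y_k)$.

The analysis rests on three bounds:
$$V_k:=\frac{3\,G(x_k,s_k)}{8\mu_k}+\frac{\|(x_k,s_k)\|_F^2}{8}\le4r,\qquad \|(\xi_k,\eta_k)\|_1\le28\mu_kr,\qquad \|(\xi_k,\eta_k)\|_F\le4\sqrt{\mu_kr}. \tag{3.5}$$
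We first show that they suffice.

**Theorem 3.2** *If (3.5) holds for every $k$, then **RIIPM** returns an $\epsilon$-solution with $\|(\xi,\eta)\|_F\le\sqrt{\epsilon r}$. It takes $\lceil\log_2(40/\epsilon)\rceil$ iterations and solves $O(\epsilon^{-1/2}\ln(2/\epsilon))$ Newton systems.*

**Proof:** We have $\mu_k=2^{-k}$, which gives the number of iterations. At termination $\mu_k\le\epsilon/40$ and $\langle x_k,s_k\rangle=\mu_kr$. The bound on $V_k$ gives $G(x_k,s_k)\le11\mu_kr$, so the right-hand side of (3.3) is at most $39\mu_kr$. The bounds on the residual pair follow directly from (3.5).

Every executed iteration has $\mu_k>\epsilon/40$ and solves at most $2\mu_k^{-1/2}\ln(4800/\epsilon)+2$ systems. The numbers $\mu_k^{-1/2}$ form a geometric sequence with sum at most $22\epsilon^{-1/2}$. □

It remains to prove (3.5). Fix an iteration, and write $x,s,\mu$ for $x_k,s_k,\mu_k$. Put $\bar s=\mu\bar x^{-1}$. This element is obtained from $s$ by the same truncation that produces $\bar x$ from $x$. Hence
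$$\mu e\preceq\bar x\preceq e,\qquad \mu e\preceq\bar s\preceq e,\qquad \bar x\preceq x+\mu e,\qquad \bar s\preceq s+\mu e. \tag{3.6}$$
The regularizing operators are
$$B_x=\tfrac14Q_{\bar x^{1/2}}=\theta Q_{p^{-1}}^2,\qquad B_s=\tfrac14Q_{\bar s^{1/2}}=\theta Q_p^2 .$$
The equalities follow from Lemma 2.1(2), as do these facts:

- $B_xB_s=\theta^2I$.
- The eigenvalues of $B_x$ and $B_s$ lie in $[\mu/4,1/4]$.
- The operator norms of $Q_p$ and $Q_{p^{-1}}$ are at most $\mu^{-1/4}$.

The following lemma identifies the limit of the inner loop.

**Lemma 3.3** *For $z\in\mathcal J$, let $\tilde u(z),\tilde v(z)$ come from (3.2) with $h=(1-\theta)M(z)$. Put $T(z)=(\tilde u(z)-\tilde v(z))/(1+\theta)$.*

1. *In the Frobenius norm, $z\mapsto(\tilde u(z),\tilde v(z))$ is nonexpansive, and $T$ is a contraction with factor at most $\exp(-2\theta)$.*
2. *Let $z^\circ$ be the fixed point of $T$, and put*
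$$x^\circ=Q_{p^{-1}}X(z^\circ),\qquad s^\circ=Q_pS(z^\circ),\qquad u^\circ=Q_{p^{-1}}\tilde u(z^\circ),\qquad v^\circ=Q_p\tilde v(z^\circ).$$
*Then $x^\circ,s^\circ\in\operatorname{int}\mathcal K$, $\langle x^\circ,s^\circ\rangle=\mu r/2$, and*
$$u^\circ=x^\circ-B_xs^\circ,\qquad v^\circ=s^\circ-B_sx^\circ. \tag{3.7}$$

**Proof:** Take differences at two arguments. Then $\delta\tilde u\in\ker\tilde A$ and $\delta\tilde v\in\operatorname{range}\tilde A^*$ are orthogonal. By Lemma 2.3,
$$\|\delta\tilde u-\delta\tilde v\|_F=\|(\delta\tilde u,\delta\tilde v)\|_F=\|\delta\tilde u+\delta\tilde v\|_F\le(1-\theta)\|\delta z\|_F .$$
Since $(1-\theta)/(1+\theta)\le\exp(-2\theta)$, part 1 follows.

At the fixed point, $\tilde u+\tilde v=(1-\theta)(X+S)$ and $\tilde u-\tilde v=(1+\theta)(X-S)$. Thus $\tilde u=X-\theta S$ and $\tilde v=S-\theta X$. Undoing the scaling gives (3.7). The other statements follow from Lemma 2.3. □

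Define the positive definite quadratic form
$$N(x',s')=\langle x',B_sx'\rangle+\langle s',B_xs'\rangle .$$

**Lemma 3.4** *We have*
$$N(x^*,s^*)\le\tfrac14\big(G(x,s)+2\mu r\big),\qquad N(x,s)\le\tfrac\mu4\big(\|(x,s)\|_F^2+r/2\big).$$

**Proof:** Since $0\preceq x^*,s^*\preceq e$, Lemma 2.2 gives $4N(x^*,s^*)\le\langle\bar s,x^*\rangle+\langle\bar x,s^*\rangle$. The first bound now follows from (3.6).

The elements $x,s,\bar x,\bar s$ share a Jordan frame. If $\lambda_i$ and $\bar\lambda_i$ are the eigenvalues of $x$ and $\bar x$, then $\langle x,B_sx\rangle=\frac\mu4\sum_i\lambda_i^2/\bar\lambda_i$. Moreover,
$$\lambda_i^2/\bar\lambda_i\le\max\{\lambda_i,\lambda_i^2\}\le\lambda_i^2+\tfrac14 .$$
The same argument applies to $\langle s,B_xs\rangle$. □

The next proposition is the main step. The cross term on its left-hand side is what will control the trace norm of the regularization error.

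**Proposition 3.5** *If $V_k\le4r$, then*
$$\tfrac34G(x^\circ,s^\circ)+\tfrac14\big(\langle x^\circ,s\rangle+\langle x,s^\circ\rangle\big)+\tfrac12N(x^\circ,s^\circ)\le3.8\,\mu r. \tag{3.8}$$

**Proof:** Let $\hat x=\frac14x+\frac34x^*$ and $\hat s=\frac14s+\frac34s^*$. As in (3.4), we have $u^\circ-\hat x\in\ker A$ and $v^\circ-\hat s\in\operatorname{range}A^*$. Hence $\langle u^\circ-\hat x,v^\circ-\hat s\rangle=0$. Substituting (3.7) and using $B_xB_s=\theta^2I$, we obtain
$$\langle x^\circ,\hat s\rangle+\langle\hat x,s^\circ\rangle+N(x^\circ,s^\circ)=(1+\theta^2)\frac{\mu r}2+\langle\hat x,\hat s\rangle+\langle\hat x,B_sx^\circ\rangle+\langle\hat s,B_xs^\circ\rangle .$$
The last two terms sum to at most $\frac12N(x^\circ,s^\circ)+\frac12N(\hat x,\hat s)$. The left-hand side of (3.8) is therefore at most
$$(1+\theta^2)\frac{\mu r}2+\langle\hat x,\hat s\rangle+\tfrac12N(\hat x,\hat s).$$

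We bound these three terms in turn. The first is at most $\frac{17}{32}\mu r$, because $\theta\le\frac14$. By (3.1), the second equals $\frac1{16}\mu r+\frac3{16}G(x,s)$. For the third, convexity of $N$ and Lemma 3.4 give
$$\tfrac12N(\hat x,\hat s)\le\tfrac18N(x,s)+\tfrac38N(x^*,s^*)\le\tfrac\mu{32}\|(x,s)\|_F^2+\tfrac3{32}G(x,s)+\tfrac{13}{64}\mu r .$$
The total is at most
$$\tfrac{51}{64}\mu r+\tfrac9{32}G(x,s)+\tfrac\mu{32}\|(x,s)\|_F^2\le0.8\,\mu r+\tfrac34\mu V_k\le3.8\,\mu r .\qquad\square$$

We now account for the truncation of the inner loop and close the induction.

**Proposition 3.6** *The bounds (3.5) hold for every $k$.*

**Proof:** We have $V_0\le\frac38\cdot2r+\frac18\cdot2r=r$. By minimality and (3.1), $\|u_0\|_F$ and $\|v_0\|_F$ are at most $\sqrt r$. Hence $\|(\xi_0,\eta_0)\|_F\le\sqrt{8r}$, and $\|(\xi_0,\eta_0)\|_1\le4r$ by (2.1). Thus (3.5) holds for $k=0$. Suppose that it holds for $k$.

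*The fixed point.* All three terms on the left of (3.8) are nonnegative, and $N(x^\circ,s^\circ)\ge\frac\mu4\|(x^\circ,s^\circ)\|_F^2$. Therefore
$$\frac{3\,G(x^\circ,s^\circ)}{4\mu}+\frac{\|(x^\circ,s^\circ)\|_F^2}8\le3.8\,r, \tag{3.9}$$
$$\langle x^\circ,s\rangle+\langle x,s^\circ\rangle\le16\mu r,\qquad N(x^\circ,s^\circ)\le8\mu r,\qquad \|(x^\circ,s^\circ)\|_F^2\le32r. \tag{3.10}$$
By Lemma 2.2, (3.6), (2.1) and (3.10),
$$\|(B_xs^\circ,B_sx^\circ)\|_1=\tfrac14\big(\langle\bar x,s^\circ\rangle+\langle\bar s,x^\circ\rangle\big)\le\tfrac14\big(16\mu r+\mu\sqrt{2r}\sqrt{32r}\big)=6\mu r. \tag{3.11}$$
Since $B_x$ and $B_s$ have norm at most $\frac14$, we also have
$$\|(B_xs^\circ,B_sx^\circ)\|_F^2\le\tfrac14N(x^\circ,s^\circ)\le2\mu r. \tag{3.12}$$

*The error of the inner loop.* We have $z^\circ=X(z^\circ)-S(z^\circ)$ with both terms in $\mathcal K$. Hence
$$\|z^\circ\|_F^2\le\|(X(z^\circ),S(z^\circ))\|_F^2=N(x^\circ,s^\circ)/\theta\le32\sqrt\mu\,r .$$
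Since $z_0=0$ and $2\theta J\ge\ln(120/\mu)$, Lemma 3.3 gives
$$\|z_J-z^\circ\|_F\le\frac\mu{120}\|z^\circ\|_F\le\frac{\mu^{5/4}\sqrt r}{20}.$$
Put $\zeta=\mu\sqrt r/20$. Apply the nonexpansiveness in Lemmas 2.3 and 3.3, and then undo the scaling, which costs a factor of at most $\mu^{-1/4}$. This gives
$$\|(x_{k+1}-x^\circ,\ s_{k+1}-s^\circ)\|_F\le\zeta,\qquad \|(u-u^\circ,\ v-v^\circ)\|_F\le\zeta. \tag{3.13}$$

*The new iterate.* Recall that $\mu_{k+1}=\mu/2$ and $\|(x^*,s^*)\|_F\le\sqrt{2r}$. By (3.9), (3.10) and (3.13),
$$V_{k+1}\le3.8\,r+\frac{3\sqrt{2r}\,\zeta}{4\mu}+\frac{2\sqrt{32r}\,\zeta+\zeta^2}8\le(3.8+0.06+0.08)\,r\le4r .$$
By (3.7) and (3.13), Step 4 can be written as
$$(\xi_{k+1},\eta_{k+1})=\tfrac14(\xi_k,\eta_k)+(B_xs^\circ,B_sx^\circ)+d,\qquad \|d\|_F\le2\zeta .$$
Here $\|d\|_1\le\mu r$ by (2.1), and $\|d\|_F\le0.1\sqrt{\mu r}$. With (3.11) and (3.12), we conclude that
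$$\|(\xi_{k+1},\eta_{k+1})\|_1\le(7+6+1)\mu r=28\mu_{k+1}r,$$
$$\|(\xi_{k+1},\eta_{k+1})\|_F\le(1+\sqrt2+0.1)\sqrt{\mu r}\le4\sqrt{\mu_{k+1}r}.\qquad\square$$

Theorem 3.2 and Proposition 3.6 give the main result, which we state for general $\rho$.

**Theorem 3.7** *Suppose that $A$ is surjective, that (3.1) holds for the given $\rho$, and that $\epsilon\in(0,1]$. Then **RIIPM** returns an $\epsilon$-solution in the sense of Definition 3.1 after solving*
$$O\big(\epsilon^{-1/2}\ln(2/\epsilon)\big)$$
*Newton systems, with at most $\lceil\log_2(40/\epsilon)\rceil$ distinct coefficient matrices. The implied constant is absolute. The output also satisfies $x\bullet s=\mu e$ for some $\mu>0$, and $\|(\xi,\eta)\|_F\le\rho\sqrt{\epsilon r}$.*

To express this in the terms of [14], suppose that its condition (3.22) holds with a known $\Psi\ge1$. Take $\rho=\Psi\rho_0$ and $\epsilon=\epsilon^*/\Psi^2$. The complementarity and the objective error are then at most $\epsilon^*\rho_0^2r$, and $\|(\xi,\eta)\|_1\le\epsilon^*\rho_0r$. The number of systems is $O\big(\Psi(\epsilon^*)^{-1/2}\ln(2\Psi/\epsilon^*)\big)$.

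Other norms can be treated by interpolation. For $1\le q\le2$, Hölder's inequality shows that the eigenvalues of $(\xi,\eta)$ have $\ell_q$-norm at most $\rho(\epsilon r)^{1/q}$. Relative accuracy $\delta$ in this norm therefore costs $O(\delta^{-q/2}\ln(2/\delta))$ systems. This improves on the rate $1/\delta$ of splitting methods for each fixed $q<2$, but not for $q=2$.

For very small $\epsilon$ we use the homogeneous method [13, 17, 19]. The following statement is known in substance. The appendix verifies it for Definition 3.1.

**Proposition 3.8** *Under the hypotheses of Theorem 3.7, a short-step homogeneous method finds an $\epsilon$-solution with $O(\sqrt r\ln(2r/\epsilon))$ Newton systems.*

**Corollary 3.9** *Under the hypotheses of Theorem 3.7, an $\epsilon$-solution can be found with $O\big(\sqrt{\min\{r,1/\epsilon\}}\,\ln(2/\epsilon)\big)$ Newton systems.*

**Proof:** Use Theorem 3.7 if $\epsilon\ge1/r$, and Proposition 3.8 otherwise. □

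**Example** A small trace-norm residual can sometimes be removed at little cost. Take a bipartite graph with $m$ edges and no isolated vertices. Write its matching problem with one slack variable per vertex, so that $\mathcal K=\mathbb R^r_+$ with $r\le3m$. A maximum matching and a minimum vertex cover show that (3.1) holds with $\rho=1$.

In an $\epsilon$-solution, the total edge weight is at least the maximum matching size minus $2\epsilon r$. The total overload at the vertices is at most $2\|\xi\|_1\le2\epsilon r$. Reducing the weights at overloaded vertices gives an exactly feasible fractional matching within $12\epsilon m$ of optimal.

Thus, for $1\le\Delta\le m$, additive error $\Delta$ costs $O(\sqrt{m/\Delta}\,\ln(2m/\Delta))$ diagonally dominant linear systems. In particular, error $m^{1/3}$ costs $\tilde O(m^{1/3})$ systems. For comparison, Mądry's IPM [12] reaches error $\tilde O(m^{3/7})$ with $\tilde O(m^{3/7})$ such systems. Kathuria, Liu and Sidford [8] reach the exponent $1/3$ using mixed $\ell_2$-$\ell_p$ subproblems. This comparison concerns the number of linear systems, and we claim no new running time for matching.

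## 4 Conclusion

Given a bound on the spectral norm of a complementary solution, an infeasible-IPM over a symmetric cone can reach relative accuracy $\epsilon$, with residuals in the trace norm, using $O(\epsilon^{-1/2}\ln(1/\epsilon))$ Newton systems and $O(\ln(1/\epsilon))$ factorizations. For this criterion the factor $r^2$ in the bound of [14] can be replaced by $\sqrt{\min\{r,1/\epsilon\}}$. We have not proved that the exponent $1/2$ is optimal, or that the logarithm in the number of systems is necessary.

## 5 Appendix

**Proof of Proposition 3.8:** We follow the simplified homogeneous method of [17]. We use the inequality $\|a\bullet a'\|_F\le\|a\|_F\|a'\|_F$ [14, Lemma 2.9]. We also use [15, Lemma 30]: for interior $x,s$ with $\mu=\langle x,s\rangle/\operatorname{Trace}e$,
$$\|Q_{x^{1/2}}s-\mu e\|_F\le\|x\bullet s-\mu e\|_F .$$
The spectrum of $Q_{x^{1/2}}s$ is unchanged by scaling [14, Proposition 2.11].

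Work in $\mathcal J'=\mathcal J\times\mathbb R$, which has rank $\nu=r+1$. Write $\mathbf x=(x,\tau)$, $\mathbf s=(s,\kappa)$ and $\omega=(\mathbf x,\mathbf s,y)$. Let $\mathcal M$ be the subspace defined by
$$Ax=\tau b,\qquad A^*y+s=\tau c,\qquad \kappa=\langle b,y\rangle-\langle c,x\rangle .$$
Then $\dim\mathcal M=\dim\mathcal J'$, and $\langle\mathbf x,\mathbf s\rangle=0$ on $\mathcal M$. Start from $\omega_0=((e,1),(e,1),y_0)$ and $\mu=1$. We maintain interior points with
$$\omega-\mu\omega_0\in\mathcal M,\qquad \langle\mathbf x,\mathbf s\rangle=\nu\mu,\qquad \|Q_{\mathbf x^{1/2}}\mathbf s-\mu e\|_F\le\mu/4. \tag{5.1}$$

Let $\alpha=1/(4\sqrt\nu)$, and let the NT scaling map $\mathbf x$ and $\mathbf s$ to the same point $w$. Define the step $\triangle\omega$, with scaled components $d_x$ and $d_s$, by
$$\triangle\omega+\alpha\omega\in\mathcal M,\qquad d_x+d_s=(1-\alpha)\mu w^{-1}-w .$$
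By orthogonality, the sum of the scaled components is injective on $\mathcal M$. The dimension count then shows that the step exists and is unique. It is computed from two systems (3.2), because their right-hand side is affine in $\triangle\tau$.

Expanding $\langle d_x+\alpha w,d_s+\alpha w\rangle=0$ gives $\langle d_x,d_s\rangle=0$. Hence
$$\|d_x\|_F^2+\|d_s\|_F^2\le\frac{\|(1-\alpha)\mu e-w^2\|_F^2}{\lambda_{\min}(w)^2}\le\frac{(\mu/2)^2}{3\mu/4}=\frac\mu3<\lambda_{\min}(w)^2,$$
so the new point is interior. Moreover,
$$(w+d_x)\bullet(w+d_s)=(1-\alpha)\mu e+d_x\bullet d_s,\qquad \|d_x\bullet d_s\|_F\le\mu/6\le(1-\alpha)\mu/4 .$$
Thus $\omega+\triangle\omega$ satisfies (5.1) with $(1-\alpha)\mu$ in place of $\mu$.

The point $((x^*,1),(s^*,0),y^*)$ belongs to $\mathcal M$. Polarizing the orthogonality relation between this point and $\omega-\mu\omega_0$ gives
$$G(x,s)+\kappa=\mu\big(\operatorname{Trace}(x^*+s^*)+1\big)\le3r\mu .$$
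By (5.1), $\tau\kappa\ge3\mu/4$, and so $\tau\ge1/(4r)$.

The point $(x,s,y)/\tau$ has the residual pair $(\mu/\tau)(\xi_0,\eta_0)$, whose trace norm is at most $16r^2\mu$. Its complementarity is at most $32r^3\mu$, and its value of $G$ is at most $12r^2\mu$. By (3.3), it is an $\epsilon$-solution once $\mu\le\epsilon/(32r^2)$. This takes at most $\lceil4\sqrt{r+1}\,\ln(32r^2/\epsilon)\rceil$ steps. □
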